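# Age of Information Within 7/4 of Optimal in Buffered Wireless Networks with Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station sends packets from several streams to their destinations, at most one packet per slot. Arrivals are independent Bernoulli processes, channels are independent i.i.d. erasure channels, their statistics are known, and transmissions are acknowledged immediately. The objective is the weighted average Age of Information (AoI). For queues that keep only the freshest packet, Kadota and Modiano gave policies within a factor of $4$ of optimal.

In this paper, we reduce that factor to $7/4$ for all network sizes, weights, arrival rates and channel reliabilities. The proof combines a stronger lower bound with a Virtual Clock policy that does not need the arrival rates. For the same queues, a second policy is asymptotically optimal when no stream dominates the network. For First-In First-Out queues with total load below one, we show that a static priority rule is within a factor of $1+1/\sqrt2<7/4$ of the best policy for that discipline.

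## 1 INTRODUCTION

Monitoring and control applications act on the latest information that has reached them, and they suffer when it is old. The Age of Information (AoI) [2] measures this effect. If the freshest packet held by a destination at time $t$ was generated at time $\tau$, then the AoI of that destination is $t-\tau$.

We study the network of Kadota and Modiano [1]. A Base Station (BS) receives packets from $N$ streams at random times and forwards them over a shared, unreliable medium. A low AoI requires evenly spaced deliveries, which are hard to arrange when the channels differ. For example, suppose that one link succeeds with probability $0.01$ and another always succeeds. If the BS repeats a transmission on the first link until it succeeds, the second link is blocked for about $100$ slots. If the BS spreads those attempts evenly, deliveries on the first link are almost as irregular as under random scheduling. A good policy must lie between these extremes.

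Performance guarantees for AoI have been obtained in several settings. With fresh packets always available and reliable channels, the problem is a form of periodic maintenance or broadcast scheduling, which admits a $9/8$-approximation [7] and an approximation scheme [8]. With fresh packets and unreliable channels, the best uniform factor that we know of is $2$ [3]. With random arrivals, round robin is asymptotically optimal in the unweighted model of [9], and index policies were developed in [10, 11]. For continuous-time models, a factor of $3$ with Poisson arrivals is given in [5], and a distribution-dependent factor in [6].

The closest works are [1, 4, 11]. In [1, Theorems 5 and 10], the Optimal Stationary Randomized policy and the Max-Weight policy are shown to be within a factor of $4$ of optimal for Single packet queues. No such guarantee is given there for First-In First-Out (FIFO) queues. Zhao and Kadota [4] extend the analysis to renewal arrivals and imperfect feedback, and their worst-case factor for Bernoulli arrivals is again $4$. Sun et al. [11] study the single-stream problem with random arrivals and erasures, and derive an approximate Whittle index that they evaluate by simulation.

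**In this paper, we improve the factor of $4$ in [1] to $7/4$, under the same assumptions.** The contributions are:

1. A lower bound $L$ that holds for every queueing discipline and accounts for the randomness of both arrivals and channels (Theorem 2).
2. A Virtual Clock policy for Single packet queues whose weighted AoI is at most $7L/4$. With suitable parameters, it is within $7/4$ of any given policy at all destinations simultaneously (Theorem 4).
3. A Priority policy for Single packet queues whose ratio to $L$ is $1+O(N^{-1/2})$, uniformly in the arrival rates, when the ratios of weight to reliability are within a fixed factor of each other (Theorem 6).
4. A factor of $1+1/\sqrt2$ for FIFO queues with total load below one (Theorem 8).

Several ingredients come from earlier work. Serving the smallest virtual time-stamp is the idea of VirtualClock [14]. Merging periodic sequences with random offsets is used in [15], and cyclic AoI schedules are designed in [16]. Threshold rules for one stream appear in [10, 12, 13], the marking of selected arrivals appears in [6], and our FIFO policy is the classical $c\mu$ rule [17]. The new element in the Virtual Clock policy is a stamp increment that depends on the acknowledgment. It makes each stream's deliveries more regular while limiting the bursts that the stream imposes on the others.

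Sec. 2 gives the model and Sec. 3 the lower bound. Secs. 4 and 5 develop the two families of policies. Sec. 6 evaluates the bounds on an example and Sec. 7 concludes. The longer proofs are in the appendices.

## 2 SYSTEM MODEL

Slots are indexed by $t=1,2,\dots$. At the start of each slot, stream $i\in\{1,\dots,N\}$ receives a packet with probability $\lambda_i\in(0,1]$. Its channel state $c_i(t)$ equals $1$ with probability $p_i\in(0,1]$ and $0$ otherwise. All arrivals and channel states are independent.

A *Single packet queue* discards its packet when a newer one arrives. A *FIFO queue* keeps all packets and delivers them in order of arrival.

In each slot, the BS selects at most one stream. Let $u_i(t)$ indicate that stream $i$ is selected, and let $d_i(t)=u_i(t)c_i(t)$. A policy may randomize and may use all arrivals up to and including slot $t$, as well as the outcomes of earlier selections. It does not see $c_i(t)$ before deciding.

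We allow the BS to select an empty queue. It then transmits nothing and draws $c_i(t)$ itself, using a coin of bias $p_i$. This convention has no effect on the AoI and does not enlarge the class of policies. We call any selection with $d_i(t)=1$ a *success*.

### 2.1 Age of Information

Let $h_i(t)$ be the AoI of destination $i$ at the start of slot $t$, with $h_i(1)=1$. Let $z_i(t)$ be the time since the latest arrival of stream $i$. Thus $z_i(0)=0$, and $z_i(t)$ equals $0$ upon an arrival and $z_i(t-1)+1$ otherwise. In particular, $\mathbb E[z_i(t)]\le 1/\lambda_i-1$. For Single packet queues,

$$
h_i(t+1)=\begin{cases}z_i(t)+1&\text{if } d_i(t)=1,\\ h_i(t)+1&\text{otherwise.}\end{cases}\tag{1}
$$

This also holds when the queue is empty, since then $h_i(t)=z_i(t)$.

Given weights $w_i>0$ and a policy $\pi$, define

$$
H_i^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[h_i(t)],\qquad
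J^\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N w_i\,\mathbb E[h_i(t)].
$$

The quantity $J^\pi$ is the Expected Weighted Sum AoI of [1]. Its infimum over all policies is denoted by $J_S^*$ for Single packet queues and by $J_F^*$ for FIFO queues.

### 2.2 Channel Shares

We use the notation

$$
b_i=\frac1{p_i},\qquad s_i=\frac1{\lambda_i}+\frac1{p_i}-1,\qquad
\mu_i^S=\frac{\sqrt{w_ib_i}}{\sum_j\sqrt{w_jb_j}}.
$$

Here $b_i$ is the mean number of selections per success, and $s_i$ is the average AoI of a Single packet queue that is selected in every slot. The shares $\mu_i^S$ are the optimal scheduling probabilities of [1].

Since $\mathbb E[d_i(t)]=p_i\mathbb E[u_i(t)]$, every policy satisfies

$$
\sum_{i=1}^N b_i\,\mathbb E[d_i(t)]\le1\quad\text{for all } t.\tag{2}
$$

## 3 LOWER BOUND

In this section, we first relate the AoI of one stream to its rate of successes. We then combine the streams using (2).

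### 3.1 AoI of a stream with a charge per success

**Proposition 1.** *Fix a stream $i$ and an integer $\theta\ge0$, and let $C=s_i\theta+\theta(\theta-1)/2$. Under any policy, the process (1) satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\big[h_i(t)+Cd_i(t)\big]\ \ge\ (s_i+\theta)\left(1-\frac{\mathbb E[h_i(T+1)]}{T}\right).
$$

*Proof.* See Appendix A. ∎

The expression $C$ also appears in the approximate index of [11]. Proposition 1 shows that it yields a rigorous lower bound.

### 3.2 Lower Bound

Define

$$
f_i(m)=\frac12\left(m+\frac{s_i(s_i-1)}m+1\right),\qquad
\mathcal M=\Big\{\mathbf m\in\mathbb R^N:\ m_i\ge s_i\ \forall i,\ \ \sum_i\frac{b_i}{m_i}\le1\Big\},
$$

and

$$
\boxed{\,L=\min_{\mathbf m\in\mathcal M}\ \frac1N\sum_{i=1}^N w_if_i(m_i).\,}\tag{3}
$$

This is a convex program. By the KKT conditions, its solution is

$$
m_i^*=\max\Big\{s_i,\ \sqrt{s_i(s_i-1)+\gamma b_i/w_i}\Big\},
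$$

where $\gamma\ge0$ is the least value for which $\sum_i b_i/m_i^*\le1$.

**Theorem 2 (Lower bound).** *Consider any queueing discipline and any policy $\pi$ with $J^\pi<\infty$. Then $J^\pi\ge L$. Moreover, there is $\mathbf m\in\mathcal M$ such that $H_i^\pi\ge f_i(m_i)$ for every $i$.*

*Proof.* No discipline can deliver a packet fresher than the latest arrival. The actual AoI is therefore at least the solution of (1) driven by the same arrivals and successes, and we may assume that (1) holds.

Choose a sequence of horizons along which the time-averages of $\mathbb E[h_i(t)]$ and $\mathbb E[d_i(t)]$ converge for all $i$. Call the limits $\eta_i<\infty$ and $q_i$. The AoI grows by at most one per slot and $h_i(T)\le T$, so $\sum_{t\le T}h_i(t)\ge h_i(T)^2/2$. Hence $\mathbb E[h_i(T+1)]=O(\sqrt T)$, and Proposition 1 gives

$$
\eta_i\ge s_i+\theta-q_i\big(s_i\theta+\theta(\theta-1)/2\big),\qquad\theta=0,1,2,\dots\tag{4}
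$$

In particular, $q_i>0$. Set $m_i=\max\{s_i,1/q_i\}$. By (2), $\mathbf m\in\mathcal M$.

Take $\theta=\lceil m_i-s_i\rceil$ and $\delta=\theta-(m_i-s_i)\in[0,1)$. Either $q_i=1/m_i$ or $\theta=0$. In both cases, the right side of (4) equals

$$
f_i(m_i)+\frac{\delta(1-\delta)}{2m_i}\ \ge\ f_i(m_i).
$$

The theorem follows from $H_i^\pi\ge\eta_i$ and $J^\pi\ge\frac1N\sum_iw_i\eta_i$. ∎

The lower bound of [1, Theorem 3] is obtained from (3) by deleting the term $s_i(s_i-1)/m$ and relaxing $m_i\ge s_i$ to $m_i\ge1/\lambda_i$. Thus $L$ is never smaller than that bound.

For later use, the Cauchy–Schwarz inequality gives, for every $\mathbf m\in\mathcal M$,

$$
\sum_i\frac{w_ib_i}{\mu_i^S}=\Big(\sum_i\sqrt{w_ib_i}\Big)^2\le\Big(\sum_iw_im_i\Big)\Big(\sum_i\frac{b_i}{m_i}\Big)\le\sum_iw_im_i.\tag{5}
$$

Next, we develop a policy that is within $7/4$ of $L$.

## 4 VIRTUAL CLOCK POLICIES

Consider Single packet queues. Fix shares $\mu_i>0$ with $\sum_i\mu_i=1$, and let $\kappa=5/28$. For an outcome $d\in\{0,1\}$, define the increment

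$$
\Gamma_i(d)=\frac{1+\kappa d/(p_i\mu_i)}{\mu_i+\kappa}.
$$

When $d$ is Bernoulli with mean $p_i$, this increment has mean $1/\mu_i$.

> **Algorithm 1: Virtual Clock policy $VC(\mu)$**
>
> 1. Independently for each stream, draw a stamp $v_i$ with density $\mu_i\,\mathbb P(\Gamma_i(d)>v)$ on $v\ge0$, where $d$ is Bernoulli with mean $p_i$.
> 2. In each slot $t$, select the stream $i$ with the smallest stamp.
> 3. Observe $d_i(t)$ and set $v_i\leftarrow v_i+\Gamma_i(d_i(t))$.

Ties have probability zero. With a heap, each slot takes $O(\log N)$ operations.

On the axis of stamps, stream $i$ retries at rate $\mu_i+\kappa$ until it succeeds, and then pauses long enough to bring its average rate back to $\mu_i$. A larger $\kappa$ makes its own successes more regular but disturbs the other streams more. The value $5/28$ balances the two effects.

**Proposition 3.** *For Single packet queues, the policy $VC(\mu)$ satisfies*

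$$
H_i^{VC(\mu)}\le\frac{33}{56}\cdot\frac{b_i}{\mu_i}+s_i\qquad\text{for every } i.
$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Performance of the Virtual Clock policy).** *Consider any network $(N,p_i,\lambda_i,w_i)$ with Single packet queues. Then*

$$
J^{VC(\mu^S)}\le\frac74\,L\le\frac74\,J_S^*.\tag{6}
$$

*Moreover, for every policy $\pi$ with $J^\pi<\infty$, there are shares $\mu$ such that*

$$
H_i^{VC(\mu)}\le\frac74\,H_i^\pi\qquad\text{for all } i\text{ simultaneously.}\tag{7}
$$

*Proof.* For $m\ge s_i$ we have $f_i(m)\ge(m+s_i^2/m)/2$. Therefore

$$
\frac74f_i(m)-\Big(\frac{33}{56}m+s_i\Big)\ \ge\ \frac{2m}7+\frac{7s_i^2}{8m}-s_i=\frac{(4m-7s_i)^2}{56m}\ \ge\ 0.\tag{8}
$$

Applying Proposition 3, (5) and (8), in this order, gives

$$
J^{VC(\mu^S)}\le\frac1N\sum_iw_i\Big(\frac{33}{56}\frac{b_i}{\mu_i^S}+s_i\Big)\le\frac1N\sum_iw_i\Big(\frac{33}{56}m_i^*+s_i\Big)\le\frac74L.
$$

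Together with Theorem 2, this proves (6).

For (7), take the vector $\mathbf m$ that Theorem 2 associates with $\pi$, and let $\mu_i$ be proportional to $b_i/m_i$. Since $\sum_jb_j/m_j\le1$, we have $b_i/\mu_i\le m_i$. Proposition 3 and (8) then give $H_i^{VC(\mu)}\le\frac74f_i(m_i)\le\frac74H_i^\pi$. ∎

**The policy $VC(\mu^S)$ does not depend on the arrival rates.** It thus keeps the separation between arrival design and scheduling design that was found in [1].

A finer analysis of the randomized policy of [1] could not give (6). When $\lambda_i=p_i=w_i=1$, that policy has AoI $N$, whereas round robin has AoI $(N+1)/2$.

## 5 PRIORITY POLICIES

In this section, we develop policies whose selections react to arrivals. Choose integer thresholds $\theta_i\ge0$ and set

$$
n_i=\theta_i+\frac1{\lambda_i},\qquad\rho_i=\frac{b_i}{n_i},\qquad\rho=\sum_i\rho_i,\qquad\beta_i=\frac{w_i}{\rho_i}.
$$

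Number the streams so that $\beta_1\ge\dots\ge\beta_N$, and let $\beta_{N+1}=0$.

> **Algorithm 2: Priority policy $P(\theta)$**
>
> 1. Mark an arrival of stream $i$ if that stream had no mark in the preceding $\theta_i$ slots. Each mark immediately gives the stream one token.
> 2. In each slot, select the lowest-numbered stream that holds a token, if there is one.
> 3. After a success, remove the oldest token of the selected stream.

The marks of stream $i$ form a renewal process. Each gap is $\theta_i$ plus a geometric variable of mean $1/\lambda_i$. The BS starts this process in steady state by drawing a fictitious last mark before slot $1$. There are no initial tokens.

With FIFO queues we use only $\theta=0$. Tokens then coincide with packets, and no initialization is needed.

Let $Q_i(t)$ be the number of tokens of stream $i$ left at the end of slot $t-1$. Without changing the law of the system, we may assign to each token an independent geometric amount of *work*, of mean $b_i$. This is the number of selections that the token needs. Let $W_k(t)$ be the remaining work of streams $1,\dots,k$ at the end of slot $t-1$.

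By memorylessness, $\mathbb E[W_k(t)]=\sum_{i\le k}b_i\mathbb E[Q_i(t)]$. Summation by parts gives

$$
\sum_iw_in_i\,\mathbb E[Q_i(t)]=\sum_k(\beta_k-\beta_{k+1})\,\mathbb E[W_k(t)].\tag{9}
$$

**Proposition 5.** *Suppose that $\rho<1$. Consider $P(\theta)$ with Single packet queues, or $P(0)$ with FIFO queues. For all $i$, $t$ and $T$,*

$$
\mathbb E[h_i(t)]\le\frac12\Big(n_i+\frac{1-\lambda_i}{\lambda_i^2n_i}+1\Big)+n_i\,\mathbb E[Q_i(t)],\tag{10}
$$

$$
\frac1T\sum_{t=1}^T\sum_iw_in_i\,\mathbb E[Q_i(t)]\le\frac{\sum_iw_i(b_i-1/2)}{1-\rho}.\tag{11}
$$

*Proof.* See Appendix C. ∎

### 5.1 Priority Policy for Single packet queues

**Theorem 6.** *Consider any network with Single packet queues. Let*

$$
B=\frac1N\sum_iw_ib_i,\qquad r=\frac{\sqrt L}{\sqrt L+\sqrt B},\qquad\theta_i=\Big\lceil\frac{m_i^*}r-\frac1{\lambda_i}\Big\rceil.
$$

*Then*

$$
L\le J_S^*\le J^{P(\theta)}\le\big(\sqrt L+\sqrt B\big)^2\le\big(1+\sqrt2\,\|\mu^S\|_2\big)^2L.
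$$

*Proof.* The thresholds are nonnegative because $m_i^*\ge s_i\ge1/\lambda_i$. We have $m_i^*/r\le n_i<m_i^*/r+1$, and hence $\rho\le r<1$.

Since $(1-\lambda_i)/\lambda_i^2\le s_i(s_i-1)$, the first term in (10) is at most $f_i(m_i^*)/r+1/2$. Also,

$$
\frac{b_i-1/2}{1-\rho}\le\frac{b_i}{1-r}-\frac12.
$$

Proposition 5 now gives

$$
J^{P(\theta)}\le\frac Lr+\frac B{1-r}=\big(\sqrt L+\sqrt B\big)^2.
$$

Finally, (5) implies $L\ge(\sum_i\sqrt{w_ib_i})^2/(2N)$, so $B/L\le2\|\mu^S\|_2^2$. ∎

Note that $\|\mu^S\|_2^2\le\max_i\mu_i^S$. **Along any sequence of networks in which the largest share $\mu_i^S$ tends to zero, the policy is asymptotically optimal and the bound $L$ is asymptotically exact.** If the values $w_i/p_i$ are within a fixed factor of each other, the ratio is $1+O(N^{-1/2})$ for arbitrary arrival rates.

### 5.2 Priority Policy for FIFO queues

The AoI of a FIFO queue is a sum of recent inter-arrival times, and the number of terms is one more than the backlog. A policy can lower this sum by keeping a large backlog just when those times are short. The next lemma limits the gain.

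**Lemma 7.** *Let $X_0,X_1,\dots$ be i.i.d. geometric variables on $\{1,2,\dots\}$ with mean $1/\lambda$. Let $Q\ge0$ be an integer random variable with finite mean, which may depend on them arbitrarily. Then*

$$
\mathbb E[X_0+\dots+X_Q]\ge(2-\sqrt2)\,\frac{1+\mathbb E[Q]}\lambda.
$$

*Proof.* See Appendix D. ∎

**Theorem 8.** *Consider any network with FIFO queues and $\sum_i\lambda_i/p_i<1$. The policy $P(0)$, which serves the nonempty queue with the largest $w_ip_i/\lambda_i$, satisfies*

$$
J^{P(0)}\le\Big(1+\frac1{\sqrt2}\Big)J_F^*.
$$

*Proof.* Let $\pi$ be a FIFO policy with $J^\pi<\infty$. Run $\pi$ and $P(0)$ with the same arrivals and the same work per packet. Policy $P(0)$ serves one of the first $k$ streams whenever any of them has work. By induction on $t$, it follows that $W_k^{P(0)}(t)\le W_k^\pi(t)$.

Identity (9) also holds for $\pi$, because $\pi$ does not know the remaining work of a packet. With $n_i=1/\lambda_i$, (9) and (10) therefore give

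$$
\sum_iw_i\,\mathbb E\big[h_i^{P(0)}(t)\big]\le\sum_i\frac{w_i}{\lambda_i}\big(1+\mathbb E[Q_i^\pi(t)]\big).\tag{12}
$$

Extend the arrivals of stream $i$ independently to slots $0,-1,-2,\dots$. Let $X_0$ be the distance from $t$ to the last arrival before $t$, and let $X_1,X_2,\dots$ be the preceding gaps. These variables are i.i.d. geometric.

If $\pi$ has delivered a packet of stream $i$ before $t$, then $h_i^\pi(t)=X_0+\dots+X_{Q_i^\pi(t)}$. Otherwise, this sum exceeds $h_i^\pi(t)=t$ by the distance from $0$ to the last fictitious arrival. That distance has mean at most $1/\lambda_i$ and is independent of the real system.

Let $\varepsilon_i(t)$ be the probability of no delivery before $t$. Lemma 7 gives

$$
\mathbb E[h_i^\pi(t)]\ge(2-\sqrt2)\,\frac{1+\mathbb E[Q_i^\pi(t)]}{\lambda_i}-\frac{\varepsilon_i(t)}{\lambda_i}.
$$

The sequence $\varepsilon_i(t)$ is nonincreasing. It tends to zero, since otherwise $J^\pi=\infty$. Combining the last inequality with (12) and averaging over time gives $(2-\sqrt2)J^{P(0)}\le J^\pi$, which is the claim. ∎

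**Remark 9.** Stationary Randomized policies have no constant guarantee for FIFO queues. Take $N\ge2$, $p_i=w_i=1$ and $\lambda_i=\lambda=\rho/N$. Proposition 5 gives

$$
J_F^*\le\frac N\rho+\frac1{2(1-\rho)}.
$$

A randomized policy with selection probabilities $\mu_i$ needs $\mu_i>\lambda$ for stability. By the formula of [18] quoted in [1, Sec. 4.3], the AoI of stream $i$ is then at least $(\lambda/\mu_i)^2(1-\mu_i)/(\mu_i-\lambda)$. The average of $1/(\mu_i-\lambda)$ over the streams is at least $N/(1-\rho)$, and every $\mu_i$ tends to $1/N$ as $\rho\uparrow1$. In this limit, the ratio to $J_F^*$ is at least $2(N-1)$.

## 6 NUMERICAL RESULTS

We evaluate the formulas for Single packet queues with $w_i=1$, $p_i=1/2$ and $\lambda_i=1/(N-1)$. In this network, $s_i=N$ and $m_i^*=2N$. No simulation is involved, and the last two columns are upper bounds.

| $N$ | Lower bound of [1] | Lower bound $L$ | Randomized policy of [1] | Virtual Clock (Proposition 3) | Priority (Theorem 6) |
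|---:|---:|---:|---:|---:|---:|
| 10 | 10.5 | 12.75 | 28 | 21.8 | 24.9 |
| 100 | 100.5 | 125.25 | 298 | 217.9 | 159.0 |
| 1000 | 1000.5 | 1250.25 | 2998 | 2178.6 | 1352.3 |

The Virtual Clock policy has the better guarantee for $N=10$, and the Priority policy has the better guarantee in the larger networks. For $N=1000$, the bounds of [1] determine the optimum up to a factor of about $3$. The new bounds determine it up to a factor of $1.09$.

## 7 CONCLUDING REMARKS

We studied AoI scheduling with Bernoulli arrivals, i.i.d. unreliable channels and immediate acknowledgments. For Single packet queues, the Virtual Clock policy improves the guarantee of [1] from $4$ to $7/4$, and a Priority policy is asymptotically optimal when all channel shares tend to zero. For FIFO queues with load below one, static priorities achieve a factor of $1+1/\sqrt2$.

We do not claim that these constants are tight. For the No queue discipline of [1], only our lower bound applies. It would be interesting to know whether the Max-Weight policy also achieves a factor below $2$ in every network with Single packet queues.

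## A PROOF OF PROPOSITION 1

We omit the stream index. Define $\phi$ on the positive integers by

$$
\phi(1)=0,\qquad\phi(h+1)-\phi(h)=s+(\theta-h)^+.
$$

For $1\le x\le h$, let

$$
D(h,x)=\big(\phi(h)-\phi(x)-C\big)^+,\qquad U(h,x)=\phi(h)-\frac{s-b}s\,D(h,x).
$$

The increments of $\phi$ are nonincreasing, and $\phi(h+1)\le sh+\theta(\theta-1)/2$. These two facts give, respectively,

$$
D(h+1,x+1)\le D(h,x),\qquad D(h+1,1)\le s(h-\theta)^+.\tag{13}
$$

Set $x(t)=z(t-1)+1$, so that $1\le x(t)\le h(t)$, and write $U_t=U(h(t),x(t))$. Condition on the history before slot $t$, with $h(t)=h$ and $x(t)=x$. The value $x'=x(t+1)$ is $1$ with probability $\lambda$ and $x+1$ otherwise.

First condition also on the arrivals in slot $t$. The quantity $U_{t+1}+Cd(t)$ equals $U(h+1,x')$ without a success and $\phi(x')+C$ with a success. The reduction due to a success is

$$
U(h+1,x')-\phi(x')-C\le\frac bs\,D(h+1,x').
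$$

A success has conditional probability at most $p=1/b$. Since $s-b+1=1/\lambda$, the conditional mean of $U_{t+1}+Cd(t)$ is at least

$$
U(h+1,x')-\frac{D(h+1,x')}s=\phi(h+1)-\frac{D(h+1,x')}{\lambda s}.
$$

Now average over the arrivals. Using $(1-\lambda)/\lambda=s-b$ and then (13),

$$
\begin{aligned}
\mathbb E[U_{t+1}+Cd(t)\mid\text{history}]
&\ge\phi(h+1)-\frac{D(h+1,1)}s-\frac{s-b}s\,D(h+1,x+1)\\
&\ge U(h,x)+s+(\theta-h)^+-(h-\theta)^+\\
&=U_t+s+\theta-h.
\end{aligned}
$$

Take expectations and sum over $t\le T$. The proposition follows from $U_1=0$ and $U_{T+1}\le(s+\theta)h(T+1)$. ∎

## B PROOF OF PROPOSITION 3

**Independent stamp processes.** The law of the system is unchanged if we draw the outcomes of the successive selections of each stream in advance. These are independent Bernoulli sequences, and they are independent of the arrivals.

The stamps of stream $j$ then form a renewal process of rate $\mu_j$. It has stationary increments, because the first stamp has the equilibrium distribution of the gaps [19]. The $N$ stamp processes are independent, and the slots correspond to the points of their union, taken in increasing order.

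Let $K_j$ be the number of stamps of stream $j$ in a fixed interval of length $x$. Then $\mathbb E[K_j]=\mu_jx$. Stamps are at least $1/(\mu_j+\kappa)$ apart, so $K_j\le(\mu_j+\kappa)x+1$. Hence

$$
\operatorname{Var}(K_j)\le\big((\mu_j+\kappa)x+1\big)\mu_jx-\mu_j^2x^2=\mu_j(x+\kappa x^2).\tag{14}
$$

**Time between successes.** Fix stream $i$ and omit its index. Put $n=b/\mu$ and $\nu=\mu+\kappa$. After a success, let $G$ be the number of its selections up to and including the next success. Then $G$ is geometric, with mean $b$ and variance $b(b-1)$. The distance $X$ between the two successful stamps satisfies

$$
X=\frac{G+\kappa n}\nu,\qquad\mathbb E[X]=n,\qquad\sigma^2:=\operatorname{Var}(X)=\frac{b(b-1)}{\nu^2}.
$$

The number of slots from one success to the next is $I=G+\sum_{j\ne i}K_j$, where the $K_j$ count stamps in this interval. Let $\mathcal F$ be generated by the stamps and outcomes of stream $i$. By independence and (14),

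$$
\mathbb E[I\mid\mathcal F]=G+(1-\mu)X=(1+\kappa)X-\kappa n,\qquad
\operatorname{Var}(I\mid\mathcal F)\le(1-\mu)(X+\kappa X^2).
$$

It follows that $\mathbb E[I]=n$ and

$$
\operatorname{Var}(I)\le(1-\mu)(n+\kappa n^2)+\big[(1+\kappa)^2+\kappa(1-\mu)\big]\sigma^2.\tag{15}
$$

With $\kappa=5/28$ and $\xi=28\mu$,

$$
\begin{aligned}
(2+\kappa)\nu^2-\mu\big[(1+\kappa)^2+\kappa(1-\mu)\big]
&=(2+2\kappa)\mu^2-(1-\kappa-\kappa^2)\mu+(2+\kappa)\kappa^2\\
&=\frac{66\xi^2-619\xi+1525}{28^3}.
\end{aligned}
$$

This is positive, because $619^2=383161<402600=4\cdot66\cdot1525$. The last term of (15) is therefore at most $(2+\kappa)n(b-1)$. Using $\mu n=b$,

$$
\frac{\operatorname{Var}(I)}n\le1-\mu+\kappa n-\kappa b+(2+\kappa)(b-1)\le\kappa n+2b-1.
$$

Consequently,

$$
\frac{\mathbb E[I(I+1)]}{2n}\le\frac{1+\kappa}2\,n+b=\frac{33}{56}\,n+b.\tag{16}
$$

**Time-average.** Let $I_0$ be the slot of the first success, and let $I_1,I_2,\dots$ be the subsequent times between successes. The latter may be dependent, but each has the law of $I$. Every $I_k$, including $I_0$, is bounded by an affine function of a geometric variable, so all its moments are finite.

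By the strong law, the $k$th successful stamp is $kn+o(k)$, and the total number of stamps below $v$ is $v+o(v)$. Hence $(I_0+\dots+I_k)/k\to n$ almost surely.

Let $\tau(t)$ be the slot of the last success before $t$, or $0$ if there is none. Put $y(t)=t-\tau(t)$ and $Y_k=I_k(I_k+1)/2$. Fix $\varepsilon>0$, and let

$$
k_T=\lceil(1+\varepsilon)T/n\rceil,\qquad E_T=\{I_0+\dots+I_{k_T}<T\}.
$$

Then $\mathbb P(E_T)\to0$, and

$$
\sum_{t=1}^Ty(t)\le\sum_{k=0}^{k_T}Y_k+\mathbf 1_{E_T}\sum_{k=1}^TY_k.
$$

By Cauchy–Schwarz, the last term has mean at most $T\sqrt{\mathbb P(E_T)\mathbb E[Y_1^2]}=o(T)$. Dividing by $T$, letting $T\to\infty$ and then letting $\varepsilon\downarrow0$ gives

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[y(t)]\le\frac{\mathbb E[I(I+1)]}{2n}.\tag{17}
$$

Finally, (1) gives $h(t)=y(t)+z(\tau(t))$. Since $\tau(t)$ is independent of the arrivals, $\mathbb E[z(\tau(t))]\le1/\lambda-1=s-b$. Combining this with (16) and (17) proves the proposition. ∎

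## C PROOF OF PROPOSITION 5

Extend each mark process to a stationary renewal process on all integers. Only marks in slots $1,2,\dots$ create tokens. Fix $t$. Let $A_i\ge1$ be the distance from $t$ to the last mark of stream $i$ before $t$, and let $X_{i,1},X_{i,2},\dots$ be the preceding gaps.

These variables are independent. The gaps have mean $n_i$ and variance $(1-\lambda_i)/\lambda_i^2$, and $\mathbb P(A_i=a)=\mathbb P(X_{i,1}\ge a)/n_i$. Thus

$$
\mathbb E[A_i]=\frac{\mathbb E[X_{i,1}(X_{i,1}+1)]}{2n_i}=\frac12\Big(n_i+\frac{1-\lambda_i}{\lambda_i^2n_i}+1\Big).
$$

We use Chebyshev's association inequality twice. It states that a nondecreasing function and a nonincreasing function of the same random variable have nonpositive covariance.

**Proof of (10).** Consider the $(Q_i(t)+1)$th most recent mark of stream $i$ before $t$. Either it precedes slot $1$ or its token has been removed. In both cases, the destination holds information at least as fresh as that mark. Hence

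$$
h_i(t)\le A_i+\sum_{l\ge1}X_{i,l}\,\mathbf 1\{Q_i(t)\ge l\}.\tag{18}
$$

Let $e_i(\tau)$ indicate a mark of stream $i$ in slot $\tau$. Let $o_i(\tau)$ indicate that $c_i(\tau)=1$ and no stream $j<i$ holds a token when the selection is made. The process $o_i$ is independent of the marks of stream $i$. Iterating $Q_i(\tau+1)=(Q_i(\tau)+e_i(\tau)-o_i(\tau))^+$ gives

$$
Q_i(t)=\max_{1\le u\le t}\ \sum_{\tau=u}^{t-1}\big(e_i(\tau)-o_i(\tau)\big).
$$

Increasing $X_{i,l}$, with everything else fixed, moves some marks to earlier slots. This cannot increase any of the sums. Chebyshev's inequality, applied conditionally on the other variables, gives

$$
\mathbb E\big[X_{i,l}\,\mathbf 1\{Q_i(t)\ge l\}\big]\le n_i\,\mathbb P(Q_i(t)\ge l).
$$

Taking expectations in (18) proves (10).

**Proof of (11).** Fix $k$ and write $W=W_k$. Let $Y(t)$ be the work brought by the marks of streams $1,\dots,k$ in slot $t$. Then

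$$
W(t+1)=(W(t)+Y(t)-1)^+,\qquad W(t)=\max_{1\le u\le t}\sum_{\tau=u}^{t-1}(Y(\tau)-1).
$$

For $i\le k$, index the work amounts of stream $i$ backward from $t$. Hold these amounts, the gaps $X_{i,l}$ and the other streams fixed. Then $W(t)$ is nonincreasing in $A_i$.

Given the past, the mean work brought by stream $i$ in slot $t$ is $b_i\lambda_i\mathbf 1\{A_i>\theta_i\}$. This is nondecreasing in $A_i$ and has mean $\rho_i$. Applying Chebyshev's inequality for each $i\le k$ gives

$$
\mathbb E[W(t)Y(t)]\le\rho\,\mathbb E[W(t)].
$$

A geometric variable $G$ of mean $b_i$ has $\mathbb E[G(G-1)]=2b_i(b_i-1)$. Since the streams are independent and $\rho<1$,

$$
\mathbb E[Y(t)(Y(t)-1)]\le\sum_{i\le k}2\rho_i(b_i-1)+\Big(\sum_{i\le k}\rho_i\Big)^2\le\sum_{i\le k}\rho_i(2b_i-1).
$$

Because $W(t)+Y(t)$ is a nonnegative integer, the recursion for $W$ gives

$$
W(t+1)\big(W(t+1)+1\big)=W(t)\big(W(t)+1\big)-2W(t)+2W(t)Y(t)+Y(t)\big(Y(t)-1\big).
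$$

Take expectations, sum over $t\le T$ and use $W(1)=0$. The result is

$$
\frac1T\sum_{t=1}^T\mathbb E[W_k(t)]\le\frac{\sum_{i\le k}\rho_i(b_i-1/2)}{1-\rho}.
$$

Multiply by $\beta_k-\beta_{k+1}\ge0$ and sum over $k$. By (9) and $\beta_i\rho_i=w_i$, this is (11). ∎

## D PROOF OF LEMMA 7

Let $\alpha=2-\sqrt2$, so that $\alpha^2=2(1-\alpha)^2$. Define

$$
M=\sup_{k\ge0}\sum_{l=1}^k(\alpha-\lambda X_l).
$$

On every sample path,

$$
\lambda(X_0+\dots+X_Q)-\alpha(Q+1)\ge\lambda X_0-\alpha-M.
$$

It therefore suffices to show that $\mathbb E[M]\le1-\alpha$.

For real $u\ge0$, memorylessness gives $\mathbb E[(X_1-u)^+]\le\mathbb P(X_1>u)/\lambda$. Hence $\psi(x)=\mathbb E[(\lambda X_1-x)^+]$ satisfies $\psi(0)=1$ and $\psi'\le-\psi$ almost everywhere on $x\ge0$. It follows that $\psi(x)\le e^{-x}$. Since $\lambda X_1$ has mean $1$, it is dominated in the convex order by an exponential variable of mean $1$.

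The maximum of finitely many of the partial sums defining $M$ is convex in each $X_l$. Replace the variables $\lambda X_l$ by independent exponentials, one at a time, and then apply monotone convergence. This bounds $\mathbb E[M]$ by the mean of the same supremum with exponential variables.

By Lindley's representation, that supremum has the law of the stationary waiting time in an M/D/1 queue with arrival rate $1$ and service time $\alpha$. The Pollaczek–Khinchine formula [19] gives its mean as

$$
\frac{\alpha^2}{2(1-\alpha)}=1-\alpha.
$$

This proves the lemma. ∎
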